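# $\ell_0$-norm Minimization without Incoherence: How Much Must the Weights Be Perturbed?

Claude

*Autonomous unpublished manuscript*

## Abstract

If every $N$ columns of an $N\times M$ dictionary are linearly independent, then a representation with $k\le N/2$ nonzero weights is the unique sparsest one. General-purpose algorithms are known to find it only under further conditions, such as incoherence. We show that linear independence suffices when the nonzero weights, arbitrary in $[-1,1]$ and arbitrarily located, receive independent uniform perturbations of size $\rho\le1$. A randomized greedy method, using polynomially many operations on real numbers, recovers them exactly from one noiseless signal, except with probability at most $k\Delta/(\rho N)$. Here $\Delta$ is polylogarithmic in $N$ when $M/N$ is, and $\Delta=N^{o(1)}$ when $M$ is polynomial in $N$. We also give evidence that the scale $\rho\approx k/N$ cannot be improved. For $N^{1/2+\delta}\le k\le N/2$, $M\gg k^2$ and $\rho\le k/N$, we construct random instances on which low-degree polynomials cannot detect whether a sparse representation exists.

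## 1 Introduction

Many problems in signal processing and statistics ask for the fewest columns of a dictionary that explain an observed signal. In the absence of noise, the task is

$$\min_w\|w\|_0,\qquad\text{s.t. } t=\Phi w, \tag{1}$$

where $\Phi\in\mathbb R^{N\times M}$ has columns $\phi_1,\dots,\phi_M$. The dictionary has the *unique representation property* (URP) if any $N$ of its columns are linearly independent [2]. A solution with at most $N/2$ nonzero entries is then the only minimizer of (1). The URP holds for almost every matrix, and it allows columns to be arbitrarily close to dependent.

Problem (1) is NP-hard in general [3]. The standard guarantees for $\ell_1$-norm minimization require incoherence or restricted isometry [4, 5], and a coherence condition remains when the support and signs are random [6]. Wipf and Rao [1] sought a method that avoids the mismatch between the $\ell_1$ and $\ell_0$ objectives. They studied sparse Bayesian learning (SBL) and, assuming only the URP, found a test showing that many basic feasible solutions are not local minima of its cost. They later obtained exact recovery for weights of sufficiently different magnitudes [7]. This leaves the question behind their work open: can (1) be solved efficiently over *every* URP dictionary, for ordinary weights such as the uniformly distributed ones in their experiments?

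Randomness in the weights does not rescue the $\ell_1$-norm. Suppose a dictionary of rank $N$ contains $e_1$, $e_2$ and $(e_1+e_2)/\sqrt2$. Then $\ell_1$-norm minimization fails for all weights in $[1/2,1]^2$ on the first two columns. It still fails after a small change to the dictionary that enforces the URP.

The closest positive result we know is due to Chandrasekaran, Meka and Stavropoulos [8]. They allow any dictionary and any weights, but take the support to be uniformly random. They obtain small prediction error when $N$ is of order $k^4$, up to logarithmic factors, where $k$ is the sparsity. We instead fix an arbitrary support, perturb the weights in the manner of smoothed analysis [9], and ask for exact recovery.

We prove two results. First, for polynomially large $M$, perturbations slightly larger than $k/N$ make (1) tractable over every URP dictionary. At a fixed overcompleteness ratio, as in [1], this gives recovery of $N/(\log N)^{O(1)}$ uniform or Gaussian real weights on any support. Second, for $k$ well above $\sqrt N$ and $M\gg k^2$, perturbations of size $k/N$ leave the problem hard for low-degree polynomials.

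## 2 Randomized Forward Selection

The SBL cost is $\log|\Sigma|+t^T\Sigma^{-1}t$, where $\Sigma=\sum_j\gamma_j\phi_j\phi_j^T$. Write $\Sigma^{-1}=A^TA$. Whenever $A\phi_j\neq0$, put

$$u_j=\frac{A\phi_j}{\|A\phi_j\|},\qquad z_j=\langle u_j,At\rangle .$$

The derivative used in Theorem 2 of [1] equals $\|A\phi_j\|^2(1-z_j^2)$, so a column is worth adding when its *score* $z_j$ is large in magnitude. Sending $\gamma_j\to\infty$ replaces $A$ by $(I-u_ju_j^T)A$. For any unit vector $v$, we call the update $A\leftarrow(I-vv^T)A$ *projecting out* $v$. The vectors $u_j$ and the scores always refer to the current $A$.

A column $i$ in the true support can be overlooked if its contribution to $z_i$ is cancelled by other columns. For fixed $A$ this is unlikely, because $z_i$ is affine in $w_i$ with slope $\|A\phi_i\|$. The difficulty is that $A$ depends on earlier selections, and hence on $w_i$. The algorithm below is designed to limit that dependence.

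**Parameters.** Assume that $M\ge16$ and that no column is zero. The input is $\Phi$, $t$ and a target rank $n\le\min(N,M)$. Under the URP we take $n=N$. Put $L=\lceil\log_2M\rceil$ and

$$\tau=M^{-2},\qquad p=\frac1{60L},\qquad T=60L^2,\qquad H=120L^3,\qquad\theta=10L,$$

$$\varepsilon=(8\theta H)^{-2},\quad\kappa=9\theta H,\quad d=\frac{n}{13000L^5},\quad Q=e^{\sqrt{\ln(M/d)\ln\kappa}},\quad K=\Big\lfloor\frac{d\varepsilon}{HQ}\Big\rfloor .$$

If $K=0$, the algorithm reports failure, and our guarantee will be vacuous. Otherwise $1\le K\le d<M$, $L\ge14$, $2T\le M$ and $Q\ge4$.

The algorithm keeps a set $\mathcal C$ of candidate columns, initially all of them. Each candidate has a *mass* $c_j$, initially 1, and a *class* $s_j$, initially 0.

**Epochs.** While $\operatorname{rank}\Phi_{\mathcal C}\ge n$, run an epoch. Starting from $\sum_{j\in\mathcal C}c_j^{1/p}\phi_j\phi_j^T$, apply the map

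$$F(\Sigma)=\sum_{j\in\mathcal C}c_j\,(\phi_j^T\Sigma^\dagger\phi_j)^{p-1}\phi_j\phi_j^T \tag{2}$$

$T$ times, and call the result $\Sigma$. Choose $A$ with $A^TA$ proportional to $\Sigma^\dagger$ and $\max_{j\in\mathcal C}\|A\phi_j\|=\tau$. Then repeat the following *round*.

1. **Double.** Set $A\leftarrow2A$.

2. **Balance.** Let $G_s=\{j\in\mathcal C:s_j=s,\ \|A\phi_j\|>\tau\}$. While there are a class $s$ and a unit vector $v\in\operatorname{span}\{u_j:j\in G_s\}$ with
$$\sum_{j\in G_s}\langle u_j,v\rangle^2>|G_s|/d, \tag{3}$$
project out $v$ and recompute the sets $G_s$. The members of the final sets are *live* in this round.

3. **Select.** Draw either one of the vectors $v=\pm u_j$, $j\in\mathcal C$, with probability proportional to $e^{\langle v,At\rangle}$, or the symbol STOP, with probability proportional to $e^\theta$. If a vector is drawn, project it out and draw again. Abort the whole run if
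   - (a) a drawn vector has $\langle v,At\rangle<\theta/2$;
   - (b) STOP is drawn while $|z_j|>2\theta$ for some $j\in\mathcal C$; or
   - (c) more than $K$ vectors are drawn in this round.

4. **Promote.** If $j$ is live and step 3 reduced $\|A\phi_j\|^2$ by more than a fraction $\varepsilon$, set $s_j\leftarrow\min(s_j+1,L-1)$.

5. **Discard.** Remove from $\mathcal C$ every $j$ with $\|A\phi_j\|>M$.

6. **Test.** End the epoch if the mass discarded during it is positive and at least half the mass of all columns that have been live during it. In that case, double $c_j$ for every surviving column that has been live during the epoch.

Once $\operatorname{rank}\Phi_{\mathcal C}<n$, return $\mathcal C$ and a basic solution of $t=\Phi_{\mathcal C}\hat w$, if there is one.

We count arithmetic operations, comparisons, square roots, exponentials, logarithms and uniform random numbers at unit cost. A vector satisfying (3), if one exists, can be found by symmetric Gaussian elimination.

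Several ingredients are borrowed. Iteration (2) is the Cohen–Peng iteration for Lewis weights [10], and the doubling of masses follows Clarkson [11]. Step 3 is orthogonal least squares [12], with the greedy choice replaced by the exponential mechanism [13]. A link between SBL and forward selection appears in [14].

## 3 $\ell_0$-norm Minimization via Randomized Selection

Let $S$ be a fixed set of $k\ge1$ indices, and let $\beta\ge1$. Call a random vector $w$ supported on $S$ *$\beta$-smooth* if each $w_i$, $i\in S$, has a conditional density at most $\beta$ given the other entries. The algorithm is not told $S$, $k$ or the distribution.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $\Phi$ be any $N\times M$ matrix with nonzero columns and $M\ge16$. Let $1\le n\le\min(N,M)$, and set

$$\Delta=(\log M)^C\exp\Big(C\sqrt{\log(M/n)\,\log\log M}\Big).$$

The algorithm always uses a number of operations polynomial in $N$ and $M$. If $w$ is $\beta$-smooth and $t=\Phi w$, then

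$$\Pr\big[\|w\|_\infty\le1\text{ and the algorithm does not return a set }\mathcal C\supseteq S\big]\le\frac{\beta k\Delta}{n}. \tag{4}$$

The probability is over $w$ and the random draws. On success, $\hat w$ represents $t$ with fewer than $n$ columns. If any $n$ columns of $\Phi$ are independent, then $\hat w=w$.

Neither the running time nor the probability depends on the coherence or conditioning of $\Phi$. Applying the theorem to $t/2$, with $n=N$ and $\beta=1/\rho$, gives the following.

**Corollary 1.** Let $\Phi$ satisfy the URP, with $M\ge16$, and let $0<\rho\le1$. For $i\in S$ let $w_i=\bar w_i+\rho\xi_i$, where the $\bar w_i\in[-1,1]$ are arbitrary and the $\xi_i$ are independent and uniform on $[-1,1]$. Then $w$ is recovered exactly in polynomial time with probability at least $1-k\Delta/(\rho N)$. Moreover:

- if $M\le N(\log N)^{O(1)}$, then $\Delta=(\log N)^{O(1)}$;
- if $M\le N^{O(1)}$, then $\Delta=e^{O(\sqrt{\log N\log\log N})}=N^{o(1)}$.

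Whenever this bound is positive we have $k<N/2$, so $w$ is the unique solution of (1). Independent standard Gaussian weights are also covered by Theorem 1, after division by $2\sqrt{\ln M}$, with $\beta=O(\sqrt{\log M})$.

## 4 Analysis of Cancellation

We first prove two facts that hold on every run, whatever the signal: each column is live in few rounds, and it is promoted in very few. We then show that a round in which column $i$ is not promoted reveals almost nothing new about $w_i$. Throughout, we assume $K\ge1$.

### 4.1 Each Column Is Live in Few Rounds

**Lemma 1.** At the start of an epoch, put $\mu_j=c_j(\phi_j^T\Sigma^\dagger\phi_j)^p$. Then $\sum_{j\in\mathcal C}\mu_j\ge n$ and $\sum_{j\in\mathcal C}\mu_ju_ju_j^T\preceq2I$.

*Proof*: We work on the span of the candidates, where all iterates are positive definite. The map $F$ preserves the semidefinite order, and $F(a\Sigma)=a^{1-p}F(\Sigma)$.

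Let $\Sigma_0$ be the starting matrix, and let $h_j=c_j^{1/p}\phi_j^T\Sigma_0^{-1}\phi_j\in(0,1]$. Then

$$F(\Sigma_0)=\sum_jh_j^{p-1}c_j^{1/p}\phi_j\phi_j^T,\qquad c_j^{1/p}\phi_j\phi_j^T\preceq h_j\Sigma_0 .$$

Hence $\Sigma_0\preceq F(\Sigma_0)\preceq M\Sigma_0$. By induction, the $r$-th iterate satisfies $\Sigma_r\preceq F(\Sigma_r)\preceq M^{(1-p)^r}\Sigma_r$. For $r=T$ the last factor is at most 2.

The matrix $\sum_j\mu_ju_ju_j^T$ has the same nonzero eigenvalues as $\Sigma^{-1/2}F(\Sigma)\Sigma^{-1/2}$. There are at least $n$ of them, and they lie in $[1,2]$. Taking the trace completes the proof. ∎

**Lemma 2.** A round projects out at most $7dL^3$ vectors.

*Proof*: During step 2, consider

$$\Psi_s=\sum_{j\in G_s}\Big(1+\ln\frac{\|A\phi_j\|^2}{\tau^2}\Big).$$

Every candidate has $\|A\phi_j\|\le2M$, so $\Psi_s\le5L|G_s|\le e^L$. Projecting out $v$ lowers the term of $j$ by at least $\langle u_j,v\rangle^2$. Indeed, either $j$ leaves $G_s$ and a term exceeding 1 disappears, or the term falls by $-\ln(1-\langle u_j,v\rangle^2)$.

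Thus no projection increases any $\Psi_s$, and a projection made for class $s$ multiplies $\Psi_s$ by at most $1-1/(5Ld)$. Since $\Psi_s\ge1$ while $G_s$ is nonempty, class $s$ causes at most $1+5dL^2\le6dL^2$ projections. There are at most $L$ classes, and step 3 adds at most $K\le d$ projections. ∎

**Lemma 3.** There are at most $M$ epochs, each with at most $T$ rounds. Every column is live in at most $H$ rounds in total.

*Proof*: A discarded column is live in its last round. By step 6, the mass added at the end of an epoch is therefore at most the mass discarded during it. So $\sum_{j\in\mathcal C}c_j\le M$ at all times, and a column is live in at most $1+L$ epochs. Every completed epoch discards a column. Since $(1+L)T\le H$, it remains to bound the length of an epoch.

Suppose that an epoch completes $T$ rounds without ending. Let $A_0$ be its initial matrix and $u_j^0$ the initial unit vectors. Every vector projected out lies in the range of the current $A$, so these vectors are orthonormal. After round $r$,

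$$A=2^r(I-P_{V_r})A_0,$$

where $V_r$ is the span of the vectors projected out so far and $P_{V_r}$ is the orthogonal projector onto it. Lemma 2 gives $\dim V_T\le420dL^5\le n/30$.

Call $j$ *good* if $\|P_{V_T}u_j^0\|^2\le3/4$, and *bad* otherwise. By Lemma 1,

$$\sum_{j\text{ bad}}\mu_j\le\frac83\dim V_T\le\frac4{45}\sum_j\mu_j. \tag{5}$$

Put $a_j=\|A_0\phi_j\|/\tau\in(0,1]$, and let $r_j\ge1$ be the least integer with $2^{r_j}a_j>1$. Column $j$ is not live before round $r_j$. If it is good, it is discarded by round $r_j+4L$, provided this is at most $T$, because $2^{4L}\tau/2\ge M$.

Let $\lambda=2^{-2p}$ and $Z=\sum_jc_j\lambda^{r_j}$. Then $\lambda^{4L}\ge0.9$ and $\lambda^T\le M^{-2}$. Also $Z\ge\lambda$, since some $a_j$ equals 1. The numbers $\mu_j$ are proportional to $c_ja_j^{2p}$, and $\lambda^{r_j}<a_j^{2p}\le\lambda^{r_j-1}$. By (5), the bad columns contribute at most $4Z/(45\lambda)\le0.1Z$ to $Z$.

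Because the epoch did not end, for each $r\le T$ we have

$$\sum_{j\text{ good},\ r_j+4L\le r}c_j\ \le\ \frac12\sum_{r_j\le r}c_j .$$

Multiply by $(1-\lambda)\lambda^r$ and sum over $1\le r\le T$. The right side is at most $Z/2$. The left side is at least

$$\sum_{j\text{ good}}c_j\big(\lambda^{r_j+4L}-\lambda^{T+1}\big)\ge0.81Z-\lambda/M\ge0.71Z,$$

a contradiction. ∎

### 4.2 Promotions Are Rare

Let $s_*$ be the least integer with $M/Q^{s_*}<d$. Since $d\ge1$ and $Q\ge4$, we have $s_*\le L/2+1\le L-1$.

**Lemma 4.** No class exceeds $s_*$, and a column of class $s_*$ is never live.

*Proof*: After step 2, inequality (3) fails for every class and every unit vector. Let $u_j$ denote the vectors at that moment. Suppose step 3 projects out $v_1,\dots,v_m$, with $m\le K$. Column $j$ then loses the fraction $\sum_a\langle u_j,v_a\rangle^2$ of its squared norm. These fractions sum to at most $K|G_s|/d$ over $G_s$. So at most $K|G_s|/(d\varepsilon)$ members of $G_s$ are promoted.

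Let $M_s$ be the number of columns that ever have class $s$. By Lemma 3, the sum of $|G_s|$ over all rounds is at most $HM_s$. Hence

$$M_{s+1}\le\frac{KH}{d\varepsilon}M_s\le M_s/Q,$$

and $M_{s_*}<d$. A nonempty $G_s$ with fewer than $d$ members satisfies (3), with $v=u_j$ for any member $j$. Therefore $G_{s_*}$ is empty after every balancing step. ∎

### 4.3 What the Draws Reveal About One Weight

Fix $i\in S$ and all weights other than $w_i$. Write $w_i=x\in[-1,1]$, so that $t=t_0+x\phi_i$.

A *history* $h$ is the list of all draws, STOP included, in an initial sequence of completed rounds. Until the final linear solve, the signal enters only through step 3. So $h$ determines the matrix $A$, the candidates, the masses and the classes, regardless of $x$. It also determines steps 1 and 2 of the next round.

Suppose that the run continues after $h$. An *outcome* $o$ of the next round is a list of at most $K$ vectors followed by STOP. Let $\pi_x(o)$ be the product of the probabilities of these draws, ignoring abort rules (a) and (b). Let $\operatorname{loss}(o)$ be the resulting decrease in $\|A\phi_i\|^2$ during step 3. This does not depend on $x$.

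**Lemma 5.** For every nonempty interval $I\subseteq[-1,1]$ and every $\delta\ge0$,

$$\sum_{o:\ \operatorname{loss}(o)\le\delta^2}\ \sup_{x\in I}\pi_x(o)\ \le\ 1+|I|\delta .$$

*Proof*: Modify step 3 by removing, at each draw, every vector whose selection would take the accumulated loss above $\delta^2$ or the number of vectors above $K$. STOP always remains available, and the available choices do not depend on $x$. This defines a probability distribution $\tilde\pi_x$ on the outcomes in the sum. The normalizing constants have only decreased, so $\pi_x(o)\le\tilde\pi_x(o)$.

If the $m$-th draw is a vector $v$, put $b_m=\langle v,A\phi_i\rangle$, using the matrix current at that draw. Put $b_m=0$ at and after STOP. Then $\sum_mb_m^2=\operatorname{loss}(o)\le\delta^2$. Also, $b_m$ is the derivative in $x$ of the exponent of the chosen option. Hence

$$\partial_x\ln\tilde\pi_x(o)=\sum_m\Big(b_m-\mathrm E_{\tilde\pi_x}[b_m\mid\text{earlier draws}]\Big).$$

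The terms are martingale differences, so their sum has second moment at most $\mathrm E\sum_mb_m^2\le\delta^2$. By Cauchy–Schwarz, $\sum_o|\partial_x\tilde\pi_x(o)|\le\delta$.

Now fix $x_0\in I$. We have

$$\sup_{x\in I}\tilde\pi_x(o)\le\tilde\pi_{x_0}(o)+\int_I|\partial_x\tilde\pi_x(o)|\,dx .$$

Summing over $o$ proves the lemma. ∎

Sums of this form define *maximal leakage* [15]. Bounding leakage in order to reuse data is an idea from adaptive data analysis [16], and keeping a separate account for each column resembles individual privacy accounting [17]. The useful feature here is that the leakage about $w_i$ is controlled by the loss of norm of column $i$. The algorithm can monitor that loss without knowing $S$.

Let $R_i$ be the largest value of $\|A\phi_i\|$ at the end of a completed round that began with $i\in\mathcal C$. Set $R_i=0$ if there is no such round.

**Lemma 6.** $\mathrm E\big[R_i\,1\{|w_i|\le1\}\big]\le10\beta\kappa^{s_*+1}$.

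*Proof*: Condition on the other weights. Let $P_x(h)$ be the probability that the run produces $h$ without aborting during those rounds, and put $\bar P(h)=\sup_{|x|\le1}P_x(h)$. We consider only histories with $\bar P(h)>0$ in which every round began with $i\in\mathcal C$.

*An interval for $x$.* Let $\alpha(h)$ be the value of $\|A\phi_i\|$ at the end of $h$. If it is positive, then $z_i$ at that moment is affine in $x$ with slope $\alpha(h)$. By abort rule (b), $P_x(h)$ vanishes outside an interval $I(h)\subseteq[-1,1]$ with

$$\alpha(h)\,|I(h)|\le4\theta. \tag{6}$$

If $\alpha(h)=0$ or $h$ is empty, take $I(h)=[-1,1]$. In every case,

$$\bar P(h,o)\le\bar P(h)\,q(o),\qquad q(o):=\sup_{x\in I(h)}\pi_x(o).$$

*One round.* Let $\alpha_0$ be the value of $\|A\phi_i\|$ after step 2 of the next round. If that round begins an epoch, then $\alpha_0\le2\tau$. Otherwise $\alpha_0\le2\alpha(h)$. In both cases $\alpha_0|I(h)|\le8\theta$. Lemma 5 gives the following bounds.

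- If $i$ is not live, every loss is at most $\tau^2$. So $\sum_oq(o)\le1+2\tau$.
- If $i$ is live, the outcomes that do not promote it have loss at most $\varepsilon\alpha_0^2$. Their values $q(o)$ sum to at most $1+8\theta\sqrt\varepsilon=1+1/H$.
- If $i$ is live, the outcomes that promote it have loss at most $\alpha_0^2$. Their values $q(o)$ sum to at most $1+8\theta\le\kappa/H$. By Lemma 4, each of them increases $s_i$ by one.

*All rounds.* Let $a(h)$ and $a'(h)$ count the rounds of $h$ in which $i$ is live and not live, respectively. Define

$$W(h)=\bar P(h)\,\kappa^{-s_i(h)}(1+2/H)^{-a(h)}(1+2\tau)^{-a'(h)} .$$

The three bounds imply $\sum_oW(h,o)\le W(h)$. The empty history has $W=1$. So $W$ sums to at most 1 over any family of histories in which no member extends another.

Let $\mathcal H_m$ consist of the histories whose last round is the $m$-th in which $i$ is live. This is such a family, and it is empty for $m>H$. By Lemmas 3 and 4, $a(h)\le H$, $a'(h)\le MT$ and $s_i(h)\le s_*$. Since $2\tau MT\le1$,

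$$\sum_{h\in\mathcal H_m}\bar P(h)\le e^3\kappa^{s_*} .$$

A round in which $i$ is not live ends with $\|A\phi_i\|\le\tau$. Using the density bound and then (6), the conditional expectation is at most

$$\tau+\beta\sum_{m=1}^H\sum_{h\in\mathcal H_m}\alpha(h)\int_{-1}^1P_x(h)\,dx\ \le\ \tau+4e^3\beta\theta H\kappa^{s_*}\ \le\ 10\beta\kappa^{s_*+1}.$$

Averaging over the other weights completes the proof. ∎

### 4.4 Proof of Theorem 1

Lemmas 2 and 3 give the polynomial bound on the number of operations.

At any draw, abort (a) has probability at most $2Me^{-\theta/2}$, and abort (b) has probability at most $e^{-\theta}$. There are at most $MT(K+1)\le M^3$ draws. So the probability that either rule is ever triggered is at most $1/M$.

Suppose that neither is triggered, that $\|w\|_\infty\le1$, and that $\sum_{i\in S}R_i\le K$. Since $K<M$, no member of $S$ is discarded. At the end of every completed round,

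$$\|At\|^2=\sum_{i\in S}w_i\langle A\phi_i,At\rangle\le2\theta\sum_{i\in S}\|A\phi_i\|\le2\theta K .$$

The next round of the same epoch therefore begins step 3 with $\|At\|^2\le8\theta K$. This bound also holds in the first round of an epoch, where $\|At\|\le2k\tau$. Each vector drawn reduces $\|At\|^2$ by at least $\theta^2/4$. Since $\theta\ge32$, at most $K$ vectors can be drawn, and abort (c) does not occur. The algorithm thus returns a set $\mathcal C\supseteq S$ with $\operatorname{rank}\Phi_{\mathcal C}<n$.

The definitions of $s_*$ and $Q$ give $s_*-1\le\ln(M/d)/\ln Q$, and so $\kappa^{s_*-1}\le Q$. Also $K\ge d\varepsilon/(2HQ)$. By Lemma 6 and Markov's inequality, the probability in (4) is at most

$$\frac1M+\frac{10\beta k\kappa^{s_*+1}}K\ \le\ \frac1M+\frac{20\beta k\,\kappa^2HQ^2}{d\varepsilon}. \tag{7}$$

When $K=0$ the right side exceeds 1, so it is a valid bound in that case too.

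The quantities $\kappa$, $H$, $1/\varepsilon$ and $n/d$ are $L^{O(1)}$, and

$$\ln Q=O\Big(\ln L+\sqrt{\ln(M/n)\ln L}\Big).$$

Together with $1/M\le\beta k/n$, this turns (7) into (4).

Finally, suppose that any $n$ columns are independent. Then $\operatorname{rank}\Phi_{\mathcal C}<n$ forces $|\mathcal C|<n$. The columns in $\mathcal C$ are therefore independent, and $\hat w=w$. ∎

## 5 Smaller Perturbations

Corollary 1 needs $\rho$ to exceed $k/N$. We now show that this scale is an obstacle for low-degree polynomials, a standard class of statistics for testing computational limits [18]. The construction adapts the negatively spiked designs of Kelner, Koehler, Meka and Rohatgi [19] and of Buhai, Ding and Tiegel [20]. We add perturbed weights and tune the spike to identify the critical value of $\rho$.

Let $M>N$, $1\le k\le N/2$, $\eta=k/N$ and $0<\rho\le\eta$. Define a *planted* distribution $\mathbb P$ as follows. Choose distinct uniformly random indices $j_1,\dots,j_k$, independent uniform signs $\sigma_a$, and independent $\xi_a$ uniform on $[-1,1]$. Put

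$$\bar w=\sum_a\sigma_ae_{j_a},\qquad w=\sum_a\sigma_a(1+\rho\xi_a)e_{j_a},\qquad\Lambda=I-\frac{1-\eta}{k}\,\bar w\bar w^T .$$

Draw the rows of $\Phi$ independently from $\mathcal N(0,\Lambda)$, and let $t=\Phi w$. The dictionary has the URP almost surely. Conditionally on $\Phi$ and $\bar w$, the weights follow exactly the model of Corollary 1.

Let $\bar\xi$ be the average of the $\xi_a$. The number

$$\nu^2:=w^T\Lambda w=\eta k(1+\rho\bar\xi)^2+\rho^2\sum_a(\xi_a-\bar\xi)^2 \tag{8}$$

depends only on $\xi$. Under the *null* distribution $\mathbb P_0$, the entries of $\Phi$ and $y\in\mathbb R^N$ are independent standard Gaussians, $\xi$ is drawn independently, and $t=\nu y$.

Under $\mathbb P_0$, almost surely no representation uses fewer than $N$ columns. Any algorithm that recovers $w$ with constant probability therefore distinguishes the two distributions with constant advantage.

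**Theorem 2.** There is an absolute constant $C'$ such that, for the parameters above, every polynomial $f$ in the entries of $(\Phi,t)$ of degree $D\le k^2/(N\ln(200N))$ satisfies

$$\big|\mathrm E_{\mathbb P}f-\mathrm E_{\mathbb P_0}f\big|^2\le\big(e^{C'k^2/M}-1\big)\operatorname{Var}_{\mathbb P_0}f .$$

*Proof*: It suffices to prove this with $\xi$ fixed in both distributions. Averaging over $\xi$ then gives the claim, by Jensen's inequality and the law of total variance.

With $\xi$ fixed, $f$ is a polynomial in $X=[\Phi,\ t/\nu]$, which is standard Gaussian under $\mathbb P_0$. Expand $f$ in orthonormal Hermite polynomials $h_\alpha$. By Cauchy–Schwarz, it suffices to show that

$$\Gamma:=\sum_{1\le|\alpha|\le D}(\mathrm E_{\mathbb P}h_\alpha)^2\le e^{C'k^2/M}-1 .$$

*The row covariance.* Given the indices and signs, the rows of $X$ are independent centered Gaussians with covariance $I+B$, where

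$$B=-(1-\eta)vv^T+be^T+eb^T,\qquad v=\bar w/\sqrt k,\qquad b=\Lambda w/\nu .$$

Here $e$ is the last coordinate vector of $\mathbb R^{M+1}$, and $v,b$ are padded with a zero. The vector $\Lambda w$ is supported on the chosen indices, with entries

$$\sigma_a\big[\eta(1+\rho\bar\xi)+\rho(\xi_a-\bar\xi)\big].$$

These have magnitude at most $3.5\eta$. By (8), $\nu\ge\sqrt{\eta k}/2$. Hence $\|b\|_\infty\le7/\sqrt N$.

*A generating function.* Let $B'$ come from an independent choice of indices and signs. Write $\mathrm E_B$ for expectation given $B$. Hermite polynomials of odd total degree have mean zero, and

$$\sum_{|\alpha|=2r}\mathrm E_Bh_\alpha\,\mathrm E_{B'}h_\alpha=[z^r]\det(I-zBB')^{-N/2}, \tag{9}$$

where $[z^r]$ extracts a Taylor coefficient. This identity is known (see [21]), and it can be checked as follows. For one row $X_1$,

$$\mathrm E_B\,e^{\langle u,X_1\rangle-\|u\|^2/2}=e^{u^TBu/2}.$$

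So $\mathrm E_Bh_\alpha$ is a homogeneous polynomial of degree $|\alpha|/2$ in $B$. For small symmetric $B$ and $B'$, a Gaussian integral shows that the two likelihood ratios have inner product $\det(I-BB')^{-N/2}$. Parseval's identity and comparison of homogeneous parts give (9) in that case. Both sides are polynomials, so (9) holds in general.

*The spectrum of $BB'$.* Let $m$ be the size of the intersection of the two supports. For any $\omega>0$, write $B=UJU^T$ with

$$U=[\,v,\ b/\omega,\ \omega e\,],\qquad J=\begin{pmatrix}\eta-1&0&0\\0&0&1\\0&1&0\end{pmatrix},$$

and write $B'=U'JU'^T$ in the same way. Put $G=U^TU'$. The nonzero eigenvalues of $BB'$ are those of $JGJG^T$. There are at most three, and their moduli are at most $\|G\|^2$.

If $m=0$, then $\|G\|=\omega^2$ for every $\omega$. All eigenvalues vanish, and (9) is zero for $r\ge1$.

If $m\ge1$, put $g_1=m/k$ and $g_2=7\sqrt{m/N}$, and take $\omega^2=g_2$. Then

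$$|G_{11}|\le g_1,\qquad|G_{12}|,|G_{21}|\le\sqrt{g_1g_2},\qquad|G_{22}|\le g_2,\qquad G_{33}=g_2,$$

and the other entries are zero. Thus $\|G\|\le g_1+g_2$, and the eigenvalues have modulus at most

$$R=2m^2/k^2+98m/N .$$

*Summation.* By comparison with $(1-zR)^{-3N/2}$, the coefficient in (9) has magnitude at most $(2NR)^r/r!$ for $r\le D/2\le N/2$.

If $m\le k^2/N$, then $2NR\le200m$, and the sum over $1\le r\le D/2$ is at most $e^{200m}$. If $m>k^2/N$, then $2NR\le200N$, and the sum is at most

$$2(200N)^{D/2}\le2e^{m/2}\le e^{200m}.$$

The intersection has size $m$ with probability at most $\binom km(k/M)^m\le(k^2/M)^m/m!$. Averaging (9) over $B$ and $B'$ gives

$$\Gamma\le\sum_{m\ge1}\frac{(e^{200}k^2/M)^m}{m!}=\exp\big(e^{200}k^2/M\big)-1 .\qquad∎$$

To compare the two theorems, fix exponents with $1/2<a<1$, $b\ge0$ and $c>2a$. Let $k=\lfloor N^a\rfloor$, $\rho=N^{-b}$ and $M=\lceil N^c\rceil$.

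- If $a+b<1$, polynomial-time recovery succeeds with probability tending to one, for every URP dictionary and every support.
- If $a+b\ge1$, no polynomial of degree $o(N^{2a-1}/\log N)$ separates $\mathbb P$ from $\mathbb P_0$ by a constant number of null standard deviations.

The two results meet on the line $a+b=1$.

## 6 Discussion

For polynomially large dictionaries, the URP alone supports efficient $\ell_0$-norm minimization at nearly linear sparsity, once the weights are generic in a quantitative sense. The score that Wipf and Rao used to rule out local minima is enough to drive the search, provided that the selections do not adapt too closely to any one weight.

The proof also explains the scale $k/N$. Apart from the leakage factor, a true column of norm $\|A\phi_i\|=Y$ keeps a small score with probability of order $1/(\rho Y)$. While it does so, it contributes at most about $Y$ to the residual energy $\|At\|^2$. The expected energy is thus about $k/\rho$. Removing it takes about that many selections, and only $N$ dimensions are available.

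The results have several limits. Theorem 1 concerns a new algorithm, and it says nothing about the EM iteration of [1]. It assumes noiseless data, real arithmetic and a known bound on the weights, and its constants are far too large for direct use. Theorem 2 is unconditional for low-degree polynomials, but it is only evidence of hardness for general algorithms.

We do not know whether $\Delta$ can be made polylogarithmic for all $M$, or constant when $M/N$ is fixed. We also do not know the critical perturbation size when $k\le\sqrt N$ or $M\ll k^2$.

## References

[1] D.P. Wipf and B.D. Rao, "$\ell_0$-norm minimization for basis selection," *Advances in Neural Information Processing Systems*, vol. 17, pp. 1513–1520, 2004.

[2] I.F. Gorodnitsky and B.D. Rao, "Sparse signal reconstruction from limited data using FOCUSS: A re-weighted minimum norm algorithm," *IEEE Transactions on Signal Processing*, vol. 45, 1997.

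[3] B.K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM Journal on Computing*, vol. 24, 1995.

[4] D.L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell_1$ minimization," *Proc. National Academy of Sciences*, vol. 100, 2003.

[5] E.J. Candès and T. Tao, "Decoding by linear programming," *IEEE Transactions on Information Theory*, vol. 51, 2005.

[6] E.J. Candès and Y. Plan, "Near-ideal model selection by $\ell_1$ minimization," *Annals of Statistics*, vol. 37, 2009.

[7] D.P. Wipf and B.D. Rao, "Comparing the effects of different weight distributions on finding sparse representations," *Advances in Neural Information Processing Systems*, vol. 18, 2005.

[8] G. Chandrasekaran, R. Meka, and K. Stavropoulos, "Sparse linear regression is easy on random supports," arXiv:2511.06211, 2025.

[9] D.A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *Journal of the ACM*, vol. 51, 2004.

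[10] M.B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," *Symposium on Theory of Computing*, 2015.

[11] K.L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM*, vol. 42, 1995.

[12] S. Chen, S.A. Billings, and W. Luo, "Orthogonal least squares methods and their application to non-linear system identification," *International Journal of Control*, vol. 50, 1989.

[13] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *Symposium on Foundations of Computer Science*, 2007.

[14] S. Ament and C. Gomes, "Sparse Bayesian learning via stepwise regression," arXiv:2106.06095, 2021.

[15] I. Issa, A.B. Wagner, and S. Kamath, "An operational approach to information leakage," *IEEE Transactions on Information Theory*, vol. 66, 2020.

[16] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," *Advances in Neural Information Processing Systems*, vol. 28, 2015.

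[17] V. Feldman and T. Zrnic, "Individual privacy accounting via a Rényi filter," *Advances in Neural Information Processing Systems*, vol. 34, 2021.

[18] D. Kunisky, A.S. Wein, and A.S. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636, 2019.

[19] J.A. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps," arXiv:2402.15409, 2024.

[20] R.-D. Buhai, J. Ding, and S. Tiegel, "Computational-statistical gaps for improper learning in sparse linear regression," *Conference on Learning Theory*, 2024.

[21] A.S. Bandeira, J. Banks, D. Kunisky, C. Moore, and A.S. Wein, "Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs," *Conference on Learning Theory*, 2021.
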